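# Exact Limits on Attack Growth for Masked Adaptive Observers on Structurally Balanced Signed Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A recent bilayer defense for bipartite containment combines vanishing privacy masks with an exponential adaptive gain, and is claimed to withstand exponentially unbounded false data injection. This paper determines which attacks an observer layer of that form can withstand. We consider neutrally stable leaders, leader-rooted graphs, nondecreasing gain functions and tuning laws, and attacks with a log-concave growth profile $\Gamma$. On a structurally balanced digraph, every profile is tolerable if a spectral radius $\rho_0$, determined by the graph and the masks, is at most one. If $\rho_0>1$, tolerability is equivalent to an Osgood-type integral condition. For the usual quadratic tuning law this condition is $\int^\infty dt/(t\Gamma(t))=\infty$, so no gain function tolerates even the growth $(\ln t)^{1+\epsilon}$. The original observer then escapes in finite time, from some initial states without any attack. A tuning law of order $\ln\ln$ restores exponential resilience, and no higher power of $\ln\ln$ does. We also treat unbalanced undirected graphs, and prove a doubly exponential transient for monotone gain rules on a two-follower network.

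***Index Terms*—** Adaptive observer, finite escape time, privacy mask, signed digraph, unbounded attacks.

## I. Introduction

Signed digraphs describe multi-agent systems in which cooperation and antagonism coexist [2]. With several leaders, a natural objective is bipartite containment, in which the followers approach the convex hull of the leaders' outputs and their negatives [3]. Heterogeneous followers usually achieve this through an observer layer (OL). The messages on this layer are exposed both to false data injection (FDI) and to eavesdropping.

Each threat has its own remedy. Adaptive gains remove the need for global information [4]. In [5], node-wise adaptive gains are shown to stabilize systems whose coupling matrix is an H-matrix with positive diagonal. In [6], adaptive containment is achieved under correlated and bounded actuator attacks with undisclosed leader models. For privacy, vanishing affine masks are introduced in [7] for non-adaptive dynamics, and masked reference signals are studied in [8].

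Wang, Rajabinezhad, Zhang and Zuo [1] combine the two remedies. Each observer compares its own state with the masked states of its neighbors, and multiplies the difference by an exponential adaptive gain. Their Theorem 1 asserts bounded containment errors under exponentially unbounded FDI (EU-FDI) attacks, with no restriction on the mask amplitudes. However, the masks can destroy the H-matrix property for a limited time, and a gain that outruns a fast attack may diverge before that time is over. The fragility of adaptive high-gain feedback is well known [9]. To our knowledge, the resulting limit on attack growth has not been determined.

The contributions of this paper are threefold:

- For every structurally balanced leader-rooted digraph and every nondecreasing unbounded tuning law, we characterize the log-concave attack profiles that some nondecreasing gain functions can tolerate (Theorem 1). This disproves Theorem 1 of [1], gives the exact range in which its observer works, and yields a sharp repair.
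- For the observer of [1] on undirected signed graphs, balanced or not, we find the threshold on the masks, under a nonsingularity condition (Theorem 2). On a complete graph of $N\ge3$ followers with one of them pinned, antagonism raises the admissible amplitude from at most $1/(N(N-1))$ to $N-2$.
- On a two-follower network, every well-posed monotone gain rule that withstands an exponential attack has an attack-free transient at least doubly exponential in the mask lifetime (Theorem 3).

The impossibility results concern observers that, as in [1], leave their own state unmasked (see Remark 2). The positive results concern the OL only. We make no claim about the physical-layer controller of [1], or about the privacy that the masks provide.

Three standard tools are used: diagonal dominance in a weighted maximum norm, as in [5]; the first integral of scalar high-gain adaptation [10]; and Osgood's test [11].

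Section II formulates the problem, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Graph Theory and Notations

There are $N$ followers and a finite set $\mathscr L$ of leaders. Follower $i$ receives from follower $j\ne i$ with weight $a_{ij}\in\mathbb R$, and from leader $r$ with weight $g_{ir}\in\mathbb R$. Let
$$\mathcal A=[a_{ij}],\quad \bar{\mathcal A}=[|a_{ij}|],\quad d_i=\sum_j|a_{ij}|+\sum_r|g_{ir}|,\quad D=\operatorname{diag}(d_i).$$
The follower graph is *structurally balanced* if there are signs $s_i=\pm1$ with $s_ia_{ij}s_j=|a_{ij}|$ for all $i,j$. The spectral radius is $\rho(\cdot)$, the Euclidean norm is $\|\cdot\|$, and $e_1$ is the first unit vector.

### B. Problem Formulation

The leaders obey $\dot x_r=Sx_r$, with $x_r\in\mathbb R^l$. Two assumptions of [1] are in force throughout.

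**Assumption 1.** Every follower is reachable from a leader.

**Assumption 2.** The eigenvalues of $S$ are simple and lie on the imaginary axis.

Let $m_j(t)=1+\phi_je^{-\sigma_jt}$. The transmitted data are
$$\breve\zeta_j=m_j(t)(\zeta_j+\wp_je^{-\vartheta_j}),\qquad \breve x_{ir}=(1+\phi_{ir}e^{-\sigma_{ir}t})(x_r+\wp_{ir}e^{-\sigma'_{ir}t}).\tag{1}$$
All amplitudes $\phi$ and rates $\sigma,\sigma'$ are positive, and the offsets $\wp$ are constant vectors. The observers are
$$\begin{aligned}\xi_i&=\sum_ja_{ij}\breve\zeta_j+\sum_rg_{ir}\breve x_{ir}-d_i\zeta_i,\\ \dot\zeta_i&=S\zeta_i+k_i(\vartheta_i)\xi_i+\gamma_i,\\ \dot\vartheta_i&=q_i\psi(\|\xi_i\|),\qquad\vartheta_i(0)=0,\end{aligned}\tag{2}$$
where $q_i>0$ and $\gamma_i$ is the attack.

A *gain function* $k_i:[0,\infty)\to(0,\infty)$ is locally Lipschitz and nondecreasing. A *tuning law* $\psi:[0,\infty)\to[0,\infty)$ is locally Lipschitz, nondecreasing, unbounded, and positive on $(0,\infty)$. The observer of [1] has $k_i=\exp$ and $\psi(s)=s^2$.

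Assumption 1 gives $\rho(D^{-1}\bar{\mathcal A})<1$. Hence the equations
$$d_i\zeta_i^*=\sum_ja_{ij}\zeta_j^*+\sum_rg_{ir}x_r$$
have a unique solution. It is the combination of the $\pm x_r$ that the observers should estimate. The containment error is $\delta_i=\zeta_i-\zeta_i^*$.

**Definition 1.** A *profile* is a positive, nondecreasing, unbounded, log-concave $C^1$ function $\Gamma$ on $[0,\infty)$. In a *$\Gamma$-attack*, each component of each $\gamma_i$ has the form $c\,\Gamma(\kappa t)$, with its own $c\in\mathbb R$ and $\kappa>0$.

The profile $\Gamma=\exp$ gives exactly the EU-FDI attacks of [1]. Other profiles are $(1+t)^a$ and $\ln^a(e+t)$, for $a>0$.

**Definition 2.** The observer is *$\Gamma$-resilient* if every $\Gamma$-attack admits a constant $b$ with the following property. From all initial states of the leaders and observers, the solution exists on $[0,\infty)$ and $\limsup_{t\to\infty}\|\delta(t)\|\le b$.

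No uniform entry time is required in Definition 2.

**Problem 1.** Given the graph, the masks and $\psi$, find the *tolerable* profiles, namely those for which some gain functions make the observer $\Gamma$-resilient. The gain functions may differ between followers and may depend on the graph and the masks.

## III. Limits of Privacy-Preserving Attack-Resilient Observers

### A. The Tolerable Attack Profiles

The answer depends on two quantities. With $M(t)=\operatorname{diag}(m_j(t))$, the first is
$$\rho_0=\rho\big(D^{-1}\bar{\mathcal A}M(0)\big).$$
For the second, let $k$ be a gain function, and set
$$K(u)=\int_0^uk(v)\,dv,\qquad\Psi(s)=\int_1^s\frac{\psi(v)}v\,dv\quad(s\ge1),\qquad\hat\psi=\psi\circ\Psi^{-1}.$$
The function $\hat\psi$ is positive, nondecreasing and unbounded on $[0,\infty)$. Define
$$J(k,\psi)=\int_0^\infty\frac{du}{\hat\psi(K(u))}.\tag{3}$$

**Theorem 1.** Let $\Gamma$ be a profile and $\psi$ a tuning law.

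(i) If $\rho_0\le1$ or $J(\Gamma,\psi)=\infty$, then the fully distributed choice $k_i=\Gamma$ is $\Gamma$-resilient. Structural balance is not needed.

(ii) If the follower graph is structurally balanced, $\rho_0>1$ and $J(\Gamma,\psi)<\infty$, then $\Gamma$ is not tolerable. Every choice of gain functions fails in one of two ways:

- (a) Some $\Gamma$-attack makes $\delta$ unbounded from every initial state.
- (b) Without attack, a nonempty open set of initial states leads to finite escape. Moreover, from every initial state, some $\Gamma$-attack causes finite escape.

For $k_i=\Gamma$, alternative (b) holds.

**Corollary 1.** Let the follower graph be structurally balanced. The observer of [1] is resilient to EU-FDI attacks if and only if $\rho_0\le1$. If $\rho_0>1$, tolerability is decided by the following table.

| Given | Necessary and sufficient condition | Example |
|---|---|---|
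| $\psi(s)=s^p$, $p\ge1$ | $\int^\infty\frac{dt}{t\,\Gamma(t)}=\infty$ | $\Gamma=\ln^a(e+t)$ is tolerable iff $a\le1$ |
| $\psi(s)=\ln(1+s)$ | $\int^\infty\frac{dt}{\sqrt{t\,\Gamma(t)}}=\infty$ | $\Gamma=(1+t)^a$ is tolerable iff $a\le1$ |
| $\Gamma=\exp$ | $\int^\infty\frac{ds}{s\ln s\,\psi(s)}=\infty$ | $\psi=(\ln\ln(e+s))^a$, $a\ge1$, works iff $a=1$ |

In particular, the exponential gain with the tuning law $\dot\vartheta_i=q_i\ln\ln(e+\|\xi_i\|)$ is resilient to EU-FDI attacks for all masks (1), on every signed digraph that satisfies Assumption 1.

**Remark 1.** The proof in [1] treats the masks as perturbations that are small at large times, which presupposes that the solution reaches those times. The OL receives no feedback from the physical layer. Its finite escape therefore cannot be prevented by any physical-layer controller.

**Remark 2.** The obstruction comes from comparing masked neighbor states with an unmasked own state. Suppose that $-d_i\zeta_i$ in (2) is replaced by $-d_i\breve\zeta_i$, following the convention of [7]. Then $k_i=\Gamma$ is $\Gamma$-resilient for all masks and all tuning laws. This second repair is verified at the end of Appendix C.

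### B. Undirected Graphs Without Structural Balance

If $\mathcal A$ is symmetric, then $D^{-1}\mathcal AM(0)$ has real eigenvalues. Let $\lambda_0$ be the largest. It equals $\rho_0$ on balanced graphs, and can be much smaller otherwise. A related shift of bifurcation thresholds with frustration is studied in [12] for decision-making dynamics.

**Theorem 2.** Let $\mathcal A=\mathcal A^\top$, $k_i=\exp$ and $\psi(s)=s^2$. If $\lambda_0\le1$, the observer is resilient to EU-FDI attacks. If $\lambda_0>1$ and $1$ is not an eigenvalue of $D^{-1}\mathcal AM(0)$, then a nonempty open set of initial states leads to finite escape without attack.

### C. General Monotone Gain Rules

Slower tuning prevents escape, but it does not prevent a very large transient. Consider the scalar network with $S=0$, two followers, and one leader with constant state $x$, in which
$$\begin{gathered}a_{12}=a_{21}=-1,\quad g_1=-g_2=1,\quad q_1=q_2=1,\quad\wp_1=-\wp_2=1,\\ m_1=m_2=m=1+3e^{-\sigma t},\qquad\breve x=m(x+e^{-t}).\end{gathered}\tag{4}$$
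It is structurally balanced, with $\rho_0=2$. Call $T=\ln(3/2)/\sigma$ the *mask lifetime*, so that $m\ge3$ on $[0,T]$.

A *monotone gain rule* assigns a gain $\mathcal K_t[\eta]\ge0$ to each continuous history $\eta:[0,t]\to[0,\infty)$, and $\eta\le\eta'$ implies $\mathcal K_t[\eta]\le\mathcal K_t[\eta']$. Both followers use $\mathcal K_t[|\xi_i|]$ in place of $k_i(\vartheta_i)$. The rule is *well posed* if the gain is continuous in $t$ and maximal closed-loop solutions are unique. Integral laws, leakage, dead zones and time-scheduled gains all give monotone rules.

**Theorem 3.** Suppose that a well-posed monotone gain rule admits, for some $\sigma$ and $x$, a solution of network (4) on $[0,\infty)$ with bounded $\zeta$ under the attack $\gamma_1=\gamma_2=\Gamma(t)$. Then there is $b>0$ such that the following holds for every mask lifetime $T$. With $x=b$, $\zeta(0)=0$ and no attack, either the solution ceases to exist by time $T$, or
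$$\zeta_1(T)\ge3b\Big[\exp\Big(\frac1b\int_0^T\Gamma(t)\,dt-2\Big)-1\Big].\tag{5}$$
The exponent is optimal up to a constant factor.

For $\Gamma(t)=e^{\kappa t}$, the bound (5) is doubly exponential in $T$.

## IV. Examples

**Example 1 (a counterexample to Theorem 1 of [1]).** Take network (4) with $\sigma=x=1$ and $\zeta(0)=0$, and use the observer of [1]. Let $\gamma_1=-\gamma_2=ce^{\kappa t}$, with any $c\ge0$ and $\kappa>0$. With single-integrator followers, all assumptions of [1] hold.

By symmetry, $\zeta_1=-\zeta_2$. For $t\le\ln(3/2)$, the variable $y=\zeta_1+3$ satisfies $\xi_1\ge y\ge3$. Put $u=\int_0^ty^2$, so that $u\le\vartheta_1$. Then
$$\tfrac{d}{dt}(y^2/2)\ge e^uy^2=\tfrac d{dt}e^u,$$
and hence $\dot u=y^2\ge2e^u+7$. The solution escapes no later than
$$\int_0^\infty\frac{du}{2e^u+7}=\frac17\ln\frac92<0.22<\ln\frac32.$$

**Example 2 (no amplitude is safe on all graphs).** Take an undirected path of $N\ge2$ followers with weights $\pm1$. Pin follower 1 with unit weight, and let $\phi_j=\phi$ for all $j$. The graph is balanced. The Perron vector of $D^{-1}\bar{\mathcal A}$ has entries $\sin(i\pi/2N)$, so
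$$\rho_0=(1+\phi)\cos(\pi/2N).$$
The observer of [1] is therefore resilient if and only if $\phi\le\sec(\pi/2N)-1\sim\pi^2/(8N^2)$. With six followers, a $4\%$ mask is already too large.

**Example 3 (antagonism helps).** Take a complete graph of $N\ge3$ followers, one of which is pinned with unit weight, and let $\phi_j=\phi$. As shown in Appendix D, $\lambda_0\le1$ if and only if $D/(1+\phi)-\mathcal A\succeq0$.

If all weights are $+1$, testing with the all-ones vector shows that resilience fails for $\phi>1/(N(N-1))$.

If all weights are $-1$, the smallest eigenvalue of this matrix is $(N-1)/(1+\phi)-1$. It is attained on the difference of two unpinned nodes. By Theorem 2, the observer of [1] is resilient for $\phi\le N-2$, and fails for all but finitely many larger $\phi$.

## V. Conclusion

We have characterized the log-concave attack profiles that the masked adaptive observer (2) can tolerate on structurally balanced digraphs. When $\rho_0>1$, quadratic tuning limits the tolerable growth to essentially logarithmic order. Exponential resilience is recovered by $\ln\ln$ tuning, or by masking the observer's own state. The exact threshold on unbalanced directed graphs remains open.

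## Appendix

### A. Error Dynamics and the Ultimate Bound

Below, $C$ denotes positive constants that may change from line to line. By Assumption 2, there is an inner product with $\langle v,Sv\rangle=0$ for all $v$. Its norm is written $|\cdot|$ and is equivalent to $\|\cdot\|$.

Since $\dot\zeta_i^*=S\zeta_i^*$, we have
$$\dot\delta_i=S\delta_i+k_i(\vartheta_i)\xi_i+\gamma_i,\qquad\xi_i=\sum_ja_{ij}m_j\delta_j-d_i\delta_i+f_i,\tag{6}$$
where
$$f_i=\sum_ja_{ij}\big[(m_j-1)\zeta_j^*+m_j\wp_je^{-\vartheta_j}\big]+\sum_rg_{ir}(\breve x_{ir}-x_r).$$
Because $\vartheta_j\ge0$, the term $f_i$ is bounded independently of the observer states and of the attack. On $[0,\infty)$, it satisfies $\limsup|f_i|\le\sum_j|a_{ij}||\wp_j|$. Also, a solution extends beyond any finite interval on which $\delta$ is bounded.

Let $\rho(t)=\rho(D^{-1}\bar{\mathcal A}M(t))$. Then $\rho(t)<1$ for all large $t$.

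**Lemma 1.** Let $\rho(t_1)<1$, and set
$$w=(I-D^{-1}\bar{\mathcal A}M(t_1))^{-1}\mathbf 1\ge\mathbf 1,\qquad V=\max_i|\delta_i|/w_i.$$
For almost every $t\ge t_1$ with $V>0$, every maximizing index $i$ satisfies
$$|\xi_i|\ge d_iV-|f_i|,\qquad w_i\dot V\le k_i(\vartheta_i)\big(|f_i|-d_iV\big)+|\gamma_i|.\tag{7}$$

*Proof.* The $m_j$ decrease, so $\sum_j|a_{ij}|m_j(t)w_j\le d_i(w_i-1)$ for $t\ge t_1$. At a maximizing index, (6) gives $\langle\delta_i/|\delta_i|,\xi_i\rangle\le|f_i|-d_iV$. Where $V$ is differentiable, $w_i\dot V=\frac d{dt}|\delta_i|$. Both inequalities follow. ∎

**Lemma 2.** Let $k_i=\Gamma$, and fix a $\Gamma$-attack. There is $b$ such that every solution defined on $[0,\infty)$ satisfies $\limsup\|\delta\|\le b$.

*Proof.* Fix $t_1$ with $\rho(t_1)<1$, and let $V$ be as in Lemma 1. Log-concavity gives $\Gamma(t+s)\le e^{\mu s}\Gamma(t)$ for $s\geq0$, where $\mu=\Gamma'(0)/\Gamma(0)>0$. For a component $c\,\Gamma(\kappa t)$ of $\gamma_i$ with $c\ne0$, define
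$$\chi(t)=\frac{|c|\,\Gamma(\kappa t)}{\Gamma(\vartheta_i(t))},\qquad h=\frac{\ln2}{\mu\kappa}.$$

*Step 1: the gain catches up.* Suppose that $\vartheta_i\to\infty$. Given $\Lambda\ge1$, choose $R_0>|c|$ with $q_i\psi(R_0/4)\ge8\Lambda\kappa$. This choice does not depend on the solution. Choose $t_0$ with $\Gamma(\vartheta_i(t_0))\ge2\Lambda(2/h+\|S\|)$.

Let $R\ge R_0$ and $t_0\le t_a<t_b$, and put $\Delta=t_b-t_a$. Assume that $\chi\ge R$ and $\|\delta_i\|,\|\xi_i\|\le\Lambda R$ on $[t_a,t_b]$. We claim that
$$\chi(t_b)<2\chi(t_a),\qquad\text{and}\qquad\vartheta_i(t_b)-\vartheta_i(t_a)\ge2\kappa\Delta\ \text{ if }\Delta\ge h.\tag{8}$$

If $\Delta<h$, then $\chi(t_b)\le e^{\mu\kappa\Delta}\chi(t_a)<2\chi(t_a)$.

Let $\Delta\ge h$. Divide the attacked component of (6) by $\Gamma(\vartheta_i)$ and integrate. Since $1/\Gamma(\vartheta_i)$ is nonincreasing, integration by parts bounds the term containing $\dot\delta_i$ by $2\Lambda R/\Gamma(\vartheta_i(t_a))$. The attack component has constant sign, so
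$$R\Delta\le\int_{t_a}^{t_b}\|\xi_i\|+\frac{\Lambda R\,(2+\|S\|\Delta)}{\Gamma(\vartheta_i(t_a))}\le\int_{t_a}^{t_b}\|\xi_i\|+\frac{R\Delta}2.$$
Since $\|\xi_i\|\le\Lambda R$, it follows that $\|\xi_i\|\ge R/4$ on a set of measure at least $\Delta/(4\Lambda)$. This gives the second part of (8).

Next, $\chi(t_a)>|c|$ implies $\vartheta_i(t_a)<\kappa t_a$. By log-concavity,
$$\frac{\Gamma(\vartheta_i(t_b))}{\Gamma(\vartheta_i(t_a))}\ge\frac{\Gamma(\vartheta_i(t_a)+\kappa\Delta)}{\Gamma(\vartheta_i(t_a))}\ge\frac{\Gamma(\kappa t_b)}{\Gamma(\kappa t_a)}.$$
Thus $\chi(t_b)\le\chi(t_a)$, and (8) is proved.

*Step 2: boundedness.* Let $\bar V(t)=\max_{[t_1,t]}V$, and suppose that $\bar V\to\infty$. For large $t$, all $\|\delta_i\|$ and $\|\xi_i\|$ are at most $C\bar V(t)$ on $[t_1,t]$. We distinguish two kinds of followers.

First, let $\vartheta_i\to\infty$. We claim that $|\gamma_i|/\Gamma(\vartheta_i)=o(\bar V)$. Otherwise, some component has $\chi(\tau_n)\ge\epsilon\bar V(\tau_n)$ along a sequence $\tau_n\to\infty$. Put $R_n=\chi(\tau_n)/2$, and let $\tau_n'$ be the last time before $\tau_n$ at which $\chi=R_n$. Then $R_n\to\infty$ and $\tau_n'\to\infty$. For large $n$, Step 1 applies on $[\tau_n',\tau_n]$ with $\Lambda=\max(1,2C/\epsilon)$. This contradicts $\chi(\tau_n)=2\chi(\tau_n')$.

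Second, let $\vartheta_i$ be bounded. Integrating (6) over $[t-1,t]$ gives, for each attack component,
$$|c|\,\Gamma(\kappa(t-1))\le C\Big(1+\max_{[t-1,t]}\|\delta\|\Big).\tag{9}$$
Hence $|\gamma_i(t)|\le C\bar V(t)$. Let $E$ be the set of times at which some follower of this second kind has $\|\xi_i\|\ge1$. Since $\psi(1)>0$, the set $E$ has finite measure.

For almost every $t$, either $\dot{\bar V}=0$, or $V=\bar V$ and $\dot V=\dot{\bar V}$. Consider the latter case for large $t$, and apply (7). A maximizing follower of the first kind would give $\dot V<0$, which is impossible. One of the second kind gives $t\in E$ and $\dot V\le C\bar V$. Therefore $\dot{\bar V}\le C\,\mathbf 1_E\bar V$. By Grönwall's inequality, $\bar V$ is bounded, which is a contradiction.

*Step 3: a bound independent of the initial states.* Now $\delta$ and $\xi$ are bounded. If an attacked follower had bounded $\vartheta_i$, then (9) would hold, which is impossible because $\Gamma$ is unbounded. So every attacked follower has $\vartheta_i\to\infty$.

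Each $\chi$ is bounded, by the argument with $\tau_n$ and $\tau'_n$ above, now with $\Lambda=1$. Let $\chi^*$ be the largest of their upper limits, with $\chi^*=0$ if there is no attack. By (7) and $k_i\ge\Gamma(0)$, eventually
$$\|\delta_i\|,\|\xi_i\|\le C_1(1+\chi^*)\quad\text{for all }i,$$
where $C_1\ge1$ does not depend on the solution.

Put $\Lambda=6C_1$ and $R=\chi^*/3$, and consider a component that attains $\chi^*$. Suppose that $R\ge\max(1,R_0)$. Then $C_1(1+\chi^*)\le\Lambda R$, and $\chi>2R$ at arbitrarily late times. If also $\chi\le R$ at arbitrarily late times, a passage from $R$ to $2R$ contradicts (8).

Hence $\chi\ge R$ eventually. The second part of (8) then gives $\vartheta_i(t)>\kappa t$ for large $t$, so $\chi\le|c|<R$. This is again a contradiction. Thus $\chi^*<3\max(1,R_0)$, which bounds $\limsup\|\delta\|$ independently of the solution. ∎

### B. Finite Escape

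**Lemma 3.** Let the follower graph be structurally balanced, with $\rho_0>1$. Suppose that $k_i\ge k$ for all $i$, where $k$ is a gain function with $J(k,\psi)<\infty$. Then alternative (b) of Theorem 1 holds for every profile $\Gamma$.

*Proof. Step 1: an expanding direction.* Choose a strongly connected component $\mathcal C$ whose diagonal block in $D^{-1}\bar{\mathcal A}M(0)$ has spectral radius greater than one. The leaders, together with the followers outside $\mathcal C$ that have a path to $\mathcal C$, evolve independently of $\mathcal C$. Restrict their initial states to any bounded set, and leave them unattacked.

Choose $\tau>0$ so small that the following hold:

- These upstream states are uniformly bounded on $[0,\tau]$.
- $e_1^\top e^{-St}e_1>0$ on $[0,\tau]$.
- The block of $\mathcal C$ at time $\tau$ has Perron root $1+\epsilon>1$. Let $w>0$ be its Perron vector.

Apply the attack $\gamma_i=s_ic\,\Gamma(t)e_1$ on $\mathcal C$, with any $c\ge0$. For $i\in\mathcal C$, put
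$$z_i=s_ie_1^\top e^{-St}\zeta_i,\qquad\eta_i=s_ie_1^\top e^{-St}\xi_i.$$
Structural balance gives, on $[0,\tau]$,
$$\dot z_i\ge k_i(\vartheta_i)\eta_i,\qquad\eta_i\ge\sum_{j\in\mathcal C}|a_{ij}|m_jz_j-d_iz_i-B.$$
Here $B$ depends neither on $c$ nor on the states in $\mathcal C$.

Let $U=\min_{i\in\mathcal C}z_i/w_i$, and let $i(t)$ be the smallest minimizing index. If $U\ge0$, then $\eta_{i(t)}\ge\epsilon d_{i(t)}w_{i(t)}U-B$. Hence there are $\alpha>0$ and $Y_*\ge1$, independent of $c$, such that $Y=\alpha U$ satisfies
$$\dot Y\ge\alpha\,k(\vartheta_{i(t)})\,Y,\qquad\|\xi_{i(t)}\|\ge Y\tag{10}$$
for almost every $t\le\tau$ with $Y\ge Y_*$.

*Step 2: charging the growth to the minimizing follower.* Suppose that $Y(t_0)=Y_0>Y_*$ for some $t_0\le\tau/2$. By (10), $Y$ increases from then on. With $q=\min_iq_i$, define
$$u_j(t)=q\int_{t_0}^t\mathbf 1_{\{i(s)=j\}}\psi(Y(s))\,ds\le\vartheta_j(t),\qquad u=\sum_{j\in\mathcal C}u_j.$$
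Then, almost everywhere,
$$\frac d{dt}\Psi(Y)\ge\alpha\,\psi(Y)\,k(u_{i(t)})=\frac\alpha q\,\frac d{dt}\sum_{j\in\mathcal C}K(u_j).$$
Some $u_j$ is at least $u/N$, and $K$ is convex with $K(0)=0$. With $\beta=\min(1,\alpha/q)/N$, we obtain $\Psi(Y)\ge\Psi(Y_0)+K(\beta u)$. Consequently,
$$\dot u=q\,\hat\psi(\Psi(Y))\ge q\,\hat\psi\big(\Psi(Y_0)+K(\beta u)\big).$$
So every time $t\le\tau$ at which the solution exists satisfies
$$t-t_0\le\frac1{q\beta}\int_0^\infty\frac{dv}{\hat\psi(\Psi(Y_0)+K(v))}.$$
Since $J(k,\psi)<\infty$ and $\hat\psi$ is unbounded, dominated convergence shows that the right side tends to zero as $Y_0\to\infty$. Thus there is $Y^*$, independent of $c$, such that $Y(t_0)>Y^*$ forces escape by time $\tau$.

*Step 3: reaching the escape region.* For $c=0$, the condition $Y(0)>Y^*$ gives the required open set.

Now fix any initial state and use the time $t'=ct$. As $c\to\infty$, the vector field converges locally uniformly to the one with $d\zeta_i/dt'=s_i\Gamma(0)e_1$ on $\mathcal C$ and all other states constant. Along this limit, $Y$ grows without bound. By continuous dependence, for large $c$ we have $Y>Y^*$ at a time $t_0=O(1/c)$. ∎

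### C. Proofs of Theorem 1, Corollary 1 and Remark 2

**Proof of Theorem 1(i).** By Lemma 2, it suffices to exclude a finite maximal time $t_*$.

Suppose that $\rho_0\le1$. For every $t>0$,
$$\rho(t)\le\rho_0\max_j\frac{m_j(t)}{m_j(0)}<1.$$
Apply Lemma 1 with $t_1=t_*/2$. It gives $\dot V\le\max_i|\gamma_i|$ whenever $V$ is large. So $\delta$ is bounded on $[0,t_*)$, and the solution extends.

Suppose instead that $J(\Gamma,\psi)=\infty$, and let $K$ be the primitive of $\Gamma$. Choose $C_0\ge1$ so that $Z=C_0(1+\|\delta\|)$ dominates every $\|\xi_i\|$. On $[0,t_*)$, we have $\dot Z\le C\,\Gamma(\max_i\vartheta_i)Z$, where we may take $C\ge\max_iq_i$. Put $u=C\int_0^t\psi(Z)$, so that $u\ge\max_i\vartheta_i$. Then
$$\frac d{dt}\Psi(Z)\le C\psi(Z)\Gamma(u)=\frac d{dt}K(u).$$
Choose $u_0$ with $K(u_0)=\Psi(Z(0))$. Since $K$ is superadditive, $\Psi(Z)\le K(u+u_0)$. Hence $\dot u\le C\hat\psi(K(u+u_0))$. The divergence of (3) keeps $u$ bounded on $[0,t_*)$. So $Z$ is bounded, and the solution extends. ∎

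**Proof of Theorem 1(ii).** Apply the attack $\gamma_i=\Gamma(t)e_1$ to every follower. If alternative (a) fails, then some solution exists on $[0,\infty)$ with $\delta$ and $\xi$ bounded. Along it, $\vartheta_i(t)\le Ct$. Integrating (6) over $[t,t+1]$ gives
$$\Gamma(t)\le C+Ck_i(C(t+1))\qquad(t\ge0).$$
Since $k_i$ is positive and nondecreasing, there is $\alpha>0$ such that $k_i(u)\ge\alpha\Gamma(\alpha u)$ for all $u\ge0$ and all $i$.

The function $k(u)=\alpha\Gamma(\alpha u)$ has $J(k,\psi)=J(\Gamma,\psi)/\alpha<\infty$. Lemma 3 now gives (b). If $k_i=\Gamma$, Lemma 3 applies directly. ∎

**Proof of Corollary 1.** The primitive $K$ of $\Gamma$ satisfies $\frac u2\Gamma(u/2)\le K(u)\le u\Gamma(u)$. For $\psi(s)=s^p$, we have $\hat\psi(v)=1+pv$. For $\psi(s)=\ln(1+s)$, we have $\hat\psi(v)\sim\sqrt{2v}$. These give the first two rows. In particular, $J(\exp,s^2)<\infty$, which gives the statement about [1].

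For $\Gamma=\exp$, the substitution $e^u-1=\Psi(s)$ gives
$$J=\int_1^\infty\frac{ds}{s(1+\Psi(s))}.$$
The third row follows from $\frac12\psi(\sqrt s)\ln s\le\Psi(s)\le\psi(s)\ln s$. ∎

**Proof of Remark 2.** Put $y_j=m_j\delta_j$. The modified error is $\xi_i=\sum_ja_{ij}y_j-d_iy_i+f_i'$, where
$$f_i'=f_i-d_i\big[(m_i-1)\zeta_i^*+m_i\wp_ie^{-\vartheta_i}\big].$$
Like $f_i$, this term is bounded, and its upper limit has a bound independent of the initial states.

Take $w=(I-D^{-1}\bar{\mathcal A})^{-1}\mathbf 1$ and $V=\max_i|y_i|/w_i$. Since $\dot m_i\le0$, the bounds (7) hold from $t=0$, with $f_i'$ in place of $f_i$ and with the bound on $w_i\dot V$ multiplied by $m_i\in[1,1+\phi_i]$. This excludes finite escape, and the proof of Lemma 2 applies unchanged. ∎

### D. Proof of Theorem 2

Put $y_i=m_i\delta_i$ and $W(t)=(DM(t)^{-1}-\mathcal A)\otimes I_l$, so that $\xi=-Wy+f$. The matrix $W(t)$ is symmetric and strictly increasing in $t$.

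With $F=DM(0)^{-1}$, the symmetric matrix $F^{-1/2}\mathcal AF^{-1/2}$ is similar to $D^{-1}\mathcal AM(0)$. Hence $W(0)\succeq0$ if and only if $\lambda_0\le1$. Likewise, $W(0)$ is invertible if and only if $1$ is not an eigenvalue of $D^{-1}\mathcal AM(0)$.

*Sufficiency.* Suppose that the maximal time $t_*$ is finite. On $[t_*/2,t_*)$, we have $W\succeq\alpha I$ for some $\alpha>0$. Consider
$$\mathcal V=\sum_im_ie^{-\vartheta_i}|\delta_i|^2.$$
Its weights are nonincreasing, so
$$\dot{\mathcal V}\le2\sum_i\langle y_i,\xi_i+e^{-\vartheta_i}\gamma_i\rangle\le-\alpha|y|^2+C.$$
Thus $y$ and $\xi$ are square integrable, and $\vartheta$ is bounded. Then (6) is linear with bounded coefficients, so the solution extends. Lemma 2 completes this part.

*Escape.* Let $\gamma=0$, and restrict the leaders' initial states to a bounded open set. Put $\Phi=-\frac12\langle y,Wy\rangle$. On some interval $[0,\tau]$, the matrix $W$ is invertible. Hence both $|y|^2$ and $\Phi$ are at most $C(1+|\xi|^2)$ there.

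We have $\dot y_i=(S+\dot m_i/m_i)y_i+m_ie^{\vartheta_i}\xi_i$ and $\dot\vartheta_i=q_i\|\xi_i\|^2$. Therefore, for some $\alpha>0$,
$$\dot\Phi\ge\sum_im_ie^{\vartheta_i}\langle\xi_i-f_i,\xi_i\rangle-C|y|^2\ge\sum_i\big[(\alpha e^{\vartheta_i}-C)\dot\vartheta_i-Ce^{\vartheta_i}\big].$$
Reduce $\tau$ so that $C\tau\le\alpha/2$. Integrating, and using $\int_0^te^{\vartheta_i}\le\tau e^{\vartheta_i(t)}$, we get
$$\Phi(t)\ge\Phi(0)-C'+\frac\alpha4\sum_ie^{\vartheta_i(t)}.$$
Since $\Phi\le C(1+|\xi|^2)$, the sum $\Theta=\sum_i\vartheta_i$ obeys
$$\dot\Theta\ge\alpha'\Big(\Phi(0)-C''+\frac\alpha4e^{\Theta/N}\Big)$$
for some $\alpha'>0$. If $\Phi(0)$ is large enough, $\Theta$ escapes before $\tau$. This is an open condition, and it can be met because $W(0)$ has a negative eigenvalue. ∎

### E. Proof of Theorem 3

Let $b$ bound $|\zeta_1|$ and $|\xi_1|$ along the given solution. Write $\mathcal K_t[b]$ for the gain produced by the constant history $b$. Integrating $\dot\zeta_1=\mathcal K_t[|\xi_1|]\xi_1+\Gamma$ and using monotonicity gives
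$$\int_0^T\Gamma\le2b+b\int_0^T\mathcal K_t[b]\,dt\qquad\text{for all }T.\tag{11}$$

Now take $x=b$, $\zeta(0)=0$ and no attack. By uniqueness and symmetry, $\zeta_2=-\zeta_1$ and $\vartheta_2=\vartheta_1$. Hence
$$\xi_1=(m-2)\zeta_1+m(b+e^{-t}+e^{-\vartheta_1}).$$
On $[0,T]$, it follows that $\zeta_1\ge0$ and $\xi_1\ge\zeta_1+3b\ge b$. By monotonicity,
$$\frac d{dt}\ln(\zeta_1+3b)\ge\mathcal K_t[b].$$
Together with (11), this proves (5).

For optimality, take the scheduled rule $\mathcal K_t=\Gamma(t)$. Its solutions exist on $[0,\infty)$. Lemma 1 holds with $\Gamma(t)$ in place of $k_i(\vartheta_i)$, so these solutions are bounded under the stated attack. In the attack-free run, $\xi_1\le2\zeta_1+4(b+2)$. Therefore
$$\ln(1+\zeta_1(T))\le2\int_0^T\Gamma+C,$$
with $C$ independent of $T$. ∎

## References

[1] Y. Wang, M. Rajabinezhad, Y. Zhang, and S. Zuo, "Cyber-physical defense for heterogeneous multi-agent systems against exponentially unbounded attacks on signed digraphs," arXiv:2501.00990, 2025.

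[2] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] S. Zuo, Y. Song, F. L. Lewis, and A. Davoudi, "Bipartite output containment of general linear heterogeneous multi-agent systems on signed digraphs," *IET Control Theory Appl.*, vol. 12, 2018.

[4] Z. Li, G. Wen, Z. Duan, and W. Ren, "Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, "Distributed adaptive stabilization," arXiv:2105.14004, 2021.

[6] M. Nematollahi, K. Khorasani, and N. Meskin, "Resilient output containment under undisclosed leader dynamics and actuator attacks," arXiv:2606.27257, 2026.

[7] C. Altafini, "A system-theoretic framework for privacy preservation in continuous-time multiagent dynamics," arXiv:1904.11246, 2019.

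[8] M. Maithripala and Z. Lin, "Privacy-preserving dynamic average consensus by masking reference signals," arXiv:2602.05803, 2026.

[9] T. T. Georgiou and M. C. Smith, "Robustness analysis of nonlinear feedback systems: An input-output approach," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[10] A. Ilchmann, *Non-Identifier-Based High-Gain Adaptive Control*. Springer, 1993.

[11] W. F. Osgood, "Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung," *Monatsh. Math. Phys.*, vol. 9, 1898.

[12] A. Fontan and C. Altafini, "The role of frustration in collective decision-making dynamical processes on multiagent signed networks," arXiv:2105.11396, 2021.
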